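# Near-Linear Extended Formulations for Column Constrained Orbitopes with Two Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Column constrained orbitopes combine lexicographic symmetry handling with a prescribed number $k$ of 1-entries per column. For $m$ rows and two columns, Hojny, Pfetsch, and Schmitt gave an extended formulation with $\mathcal O(m^2)$ variables and constraints. For two columns and $4\le k\le m/2$, we show that $\mathcal O(m\log k\log\log k)$ variables and constraints suffice and that $\Omega(m\log k)$ inequalities are necessary. For every $k$, we obtain formulations of size $\mathcal O(m\log m\log\log m)$ for this polytope and for its packing and covering variants.

## 1. Introduction

Many binary programs assign objects to interchangeable classes. Every solution then comes with many equivalent copies, which a branch-and-bound method may have to explore one by one. An example is the partitioning of a graph with $m$ nodes into $n$ parts of size $k$: the assignment variables form an $m\times n$-matrix whose columns can be permuted freely. A standard remedy is to admit only matrices with lexicographically non-increasing columns.

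The convex hull of these binary matrices is the *full orbitope* $O_{m,n}$ of Kaibel and Pfetsch [12]. Kaibel and Loos gave a compact extended formulation of $O_{m,n}$ in [10] and a simple one of linear size for $O_{m,2}$ in [11]. Linear size is also possible if each row has at most one, or exactly one, 1-entry, see Faenza and Kaibel [5]. To exploit prescribed class sizes, Hojny, Pfetsch, and Schmitt [8] introduced the *column constrained orbitope*

$$C^{=k}_{m,n}:=\operatorname{conv}\Big\{X\in O_{m,n}\cap\{0,1\}^{m\times n}:\ \sum_{i=1}^m X_{i,j}=k,\ j\in[n]\Big\},$$

where $k\in[m]:=\{1,\dots,m\}$. The case $n=2$ is the basic one, because a matrix is sorted as soon as all pairs of adjacent columns are.

The main theorem of [8] is an extended formulation of $C^{=k}_{m,2}$ with $\mathcal O(m^2)$ variables and constraints, obtained by disjunctive programming [3]. That paper also sketches a dynamic program, which standard techniques [10, 13] turn into a formulation of size $\mathcal O(mk)$ for two columns. Both bounds are quadratic if $k$ is a fixed fraction of $m$, and we know of no earlier subquadratic bound in this range.

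In this paper, we prove that the smallest size $\operatorname{xc}(C^{=k}_{m,2})$ of an extended formulation satisfies

$$(m-k-2)\log(k+1)\ \le\ \operatorname{xc}(C^{=k}_{m,2})\ \le\ \mathcal O(m\log k\log\log k),\qquad 4\le k\le m/2 .$$

Logarithms are binary. The lower bound counts inequalities only, while the upper bound also counts variables and equations. The case $k>m/2$ reduces to $m-k$ by complementation. The upper bound is a statement about size: its constant is large, and we specify the equations as an affine hull instead of listing them.

The dynamic program records both the first row $\ell$ in which the columns differ and the number $t$ of 1-entries of a column above this row. We avoid recording this pair. For each dyadic block $K$ of rows that contains $\ell$, we record $\lfloor t/|K|\rfloor$ only modulo a constant, together with $\mathcal O(|K|)$ counters of bounded range.

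Several ingredients are known. We pass from decompositions of slack functions to formulations as in Yannakakis [15]. Sorting networks were brought to extended formulations by Goemans [6], and our Lemma 3 is a variant of the resulting formulation of the cardinality indicating polytope, see Pashkovich [14]. Hojny and Roy [9] use such networks for lifted cover inequalities, including those of $O_{m,2}$. Our counters use the balancing operation of counting networks [2], which is related to odd-even merging [4]. Relaxing equations to congruences goes back to Gomory [7].

Section 2 analyzes the valid inequalities, and Section 3 constructs the counters. The upper and lower bounds are proved in Sections 4 and 5.

## 2. Column Constrained Orbitopes

We write a matrix as the pair $X=(x,y)$ of its columns. The map $(x,y)\mapsto(\mathbf 1-y,\mathbf 1-x)$ preserves the lexicographic condition and replaces $k$ by $m-k$. Since $C^{=m}_{m,2}$ is a point, we assume $1\le k\le m/2$ unless stated otherwise.

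Let $L:=\lceil\log k\rceil$, and let $M<2m$ be the smallest multiple of $2^L$ with $M\ge m$. Vectors indexed by $[m]$ are extended by zeros to $[M]$. For a vector $v$, we denote its $\ell_1$-norm by $\|v\|$, the sum of its entries by $\Sigma v$, and the sum over an index set $E$ by $v(E)$. We also put

$$\delta(v):=\|v\|-|\Sigma v|,\qquad H_\varepsilon(v):=\|v\|+\varepsilon\,\Sigma v=\sum_p\big(|v_p|+\varepsilon v_p\big),\quad\varepsilon\in\{\pm1\}.$$

The indicator of a condition is written $\chi[\cdot]$.

Let $V$ be the vertex set of $C^{=k}_{m,2}$, and let $V'$ consist of the vertices with $x\ne y$. For $X\in V'$, let $\ell=\ell(X)$ be the *critical row* [11], i.e., the first row with $(x_\ell,y_\ell)=(1,0)$, and let $t=t(X):=\sum_{i<\ell}x_i$. Then $\ell\in[m-1]$ and $0\le t<k$. Every $\ell\in[m-1]$ occurs, for instance with $t=\max\{0,k-m+\ell\}$.

Apart from its critical row, $X$ consists of three parts: the common upper part of the columns and their two lower parts. To treat them alike, put

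$$(z^0,z^1,z^2):=(x,-x,-y),\qquad (k_0,k_1,k_2):=(0,k-1,k).$$

For an interval $K\subseteq[M]$, let

$$E_0(K):=\{i\in[M]:i<\min K\},\qquad E_1(K)=E_2(K):=\{i\in[M]:i>\max K\},$$

and abbreviate $E_r(\{i\})$ by $E_r(i)$. The three parts are coupled only by

$$t=k_r+z^r(E_r(\ell)),\qquad r\in\{0,1,2\}.\tag{1}$$

We first decompose the slack of a valid inequality into *layers*, each of which concerns one part.

**Lemma 1.** *Let $S$ be an affine function with integer coefficients that is nonnegative on $V$. There are a finite set $J$ of layers, functions $\rho\colon[m-1]\to\mathbb R_{\ge0}$ and $t^*\colon[M]\to\mathbb Z$, and for each $j\in J$ a type $r(j)\in\{0,1,2\}$, a vector $a^j\in\{0,\pm1\}^M$, and signs $\varepsilon_j\colon[M]\to\{\pm1\}$ such that*

$$2S(X)=\rho(\ell)+\sum_{j\in J}H_{\varepsilon_j(\ell)}\Big((z^{r(j)}-a^j)\big|_{E_{r(j)}(\ell)}\Big),\qquad X\in V'.\tag{2}$$

*Moreover, the following holds for every interval $K\subseteq[M]$, where $J_K:=\{j\in J:\varepsilon_j\text{ is not constant on }K\}$.*

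(a) *The function $t^*$ is 1-Lipschitz, and $0\le t^*(i)<k$ for $i\in[m-1]$.*

(b) *If $j\in J_K$ has type $r$, then $|k_r+a^j(E_r(K))-t^*(\min K)|\le2|K|$.*

(c) *There is $\nu_K\in[-\frac13,\frac13]$ with $\sum_{j\in J_K}\varepsilon_j(i)=\nu_K|J_K|$ for all $i\in K$.*

*Proof.* Let $c^1$ and $c^2$ be the coefficient vectors of $x$ and $y$ in $S$. Put $c^0:=c^1+c^2$ and $(\sigma_0,\sigma_1,\sigma_2):=(1,-1,-1)$. For an integer $R>\max_{r,i}|c^r_i|$, let $J:=\{0,1,2\}\times\{-R,\dots,R-1\}$. The layer $j=(r,\theta)$ has type $r$ and the vector given by $a^j_i:=\sigma_r\chi[c^r_i\le\theta]$ for $i\in[m]$. For such $i$, we have

$$\sum_\theta|z^r_i-a^{(r,\theta)}_i|=R-c^r_i+2c^r_i|z^r_i|.$$

Hence, for some function $\psi$ of the critical row,

$$2S(X)=\psi(\ell)+\sum_{j\in J}d_j(X),\qquad d_j(X):=\big\|(z^{r(j)}-a^j)|_{E_{r(j)}(\ell)}\big\|.\tag{3}$$

For $j$ of type $r$, define the 1-Lipschitz function $t_j(i):=k_r+a^j(E_r(i))$ on $[M]$. Let $f_i(\tau):=\sum_{j\in J}|\tau-t_j(i)|$.

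Fix $i\in[m-1]$, and let $T_r$ be the interval with endpoints $k_r$ and $k_r+\sigma_r|E_r(i)\cap[m]|$. Call an integer $\tau$ *admissible* if $\tau\in T_0\cap T_1\cap T_2$. By (1), the admissible integers are exactly the values of $t$ at vertices with $\ell=i$. Given such a $\tau$, build a vertex by placing the $|\tau-k_r|$ 1-entries of part $r$ in the rows of $E_r(i)\cap[m]$ with the smallest coefficients $c^r$. For each layer $j$ of type $r$, these rows contain, or are contained in, the support of $a^j|_{E_r(i)}$. This vertex therefore satisfies $\sum_jd_j=f_i(\tau)$, and so

$$\psi(i)+f_i(\tau)\ge0\qquad\text{for admissible }\tau.\tag{4}$$

Increasing $R$ by one adds two layers of each type $r$, whose values $t_j(i)$ are the endpoints of $T_r$. Up to a constant, this adds $2\sum_r\operatorname{dist}(\tau,T_r)$ to $f_i(\tau)$. We may thus fix $R$ so large that, for every $i\in[m-1]$, all integer minimizers of $f_i$ are admissible.

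The functions $t_j$ of one type are pointwise monotone in $\theta$. Choose a linear order $\prec$ on $J$ such that $j\prec j'$ implies $t_j\le t_{j'}$ whenever the types agree. For $i\in[M]$, sort the $6R$ layers by increasing $t_j(i)$, breaking ties by $\prec$. Put $\varepsilon_j(i):=-1$ for the first $3R$ layers and $\varepsilon_j(i):=1$ for the others, and let $t^*(i)$ be the value in position $3R$.

As an order statistic of 1-Lipschitz functions, $t^*$ is 1-Lipschitz. As a median, $t^*(i)$ minimizes $f_i$, so it is admissible for $i\in[m-1]$. This proves (a). Since $\sum_j\varepsilon_j(i)=0$, every $\tau$ satisfies

$$\sum_j\varepsilon_j(i)\big(\tau-t_j(i)\big)=-f_i(t^*(i)).$$

Together with (1) and (3), this yields (2) for $\rho(i):=\psi(i)+f_i(t^*(i))$, which is nonnegative by (4).

If $j\in J_K$, then $t_j\le t^*$ at some point of $K$ and $t_j\ge t^*$ at another. Thus $|t_j(i)-t^*(i')|\le2|K|$ for all $i,i'\in K$. Since $k_r+a^j(E_r(K))$ is the value of $t_j$ at an endpoint of $K$, (b) follows.

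The sum in (c) does not depend on $i\in K$, because all signs add up to zero and those outside $J_K$ are constant on $K$. If $J_K\neq\emptyset$, let $J'\subseteq J_K$ consist of its layers of a most frequent type, so that $|J'|\ge|J_K|/3$. The $\prec$-first layer of $J'$ has sign $1$ somewhere in $K$, and there all layers of $J'$ have sign $1$. The sum is therefore at least $-|J_K|/3$. Using the $\prec$-last layer, it is at most $|J_K|/3$. ∎

## 3. Balanced Counters

For $h\in\{0,\dots,L\}$, partition $[M]$ into consecutive intervals of length $2^h$, the *blocks of level $h$*. The blocks form binary trees, so we speak of children, parents, and siblings. Our aim is to spread the number $k_r+z(E_r(K))$ almost evenly over $|K|$ counters, for every block $K$.

Define $\operatorname{bal}_g\colon\mathbb Z\to\mathbb Z^{2^g}$ by $\operatorname{bal}_0(\tau):=\tau$ and

$$\operatorname{bal}_g(\tau):=\big(\operatorname{bal}_{g-1}(\lceil\tau/2\rceil),\ \operatorname{bal}_{g-1}(\lfloor\tau/2\rfloor)\big).$$

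The entries add up to $\tau$ and are non-decreasing in $\tau$. For all integers $\tau,\tau',u$, we have

$$\|\operatorname{bal}_g(\tau)-\operatorname{bal}_g(\tau')\|=|\tau-\tau'|,\qquad\operatorname{bal}_g(\tau+2^gu)=\operatorname{bal}_g(\tau)+u\mathbf 1.\tag{5}$$

Balancing $2^g$ counters will cost $\mathcal O(g+1)$ variables per counter, so we balance large sets of counters only on few levels. Let $g(0):=0$. For $h\ge1$, let $g(h):=\min\{h,8\cdot2^b\}$, where $2^b$ is the largest power of two dividing $h$. At most $L/2^b$ positive levels are divisible by $2^b$, whence

$$\sum_{h=0}^L\big(g(h)+1\big)=\mathcal O\big((L+1)\log(L+2)\big).\tag{6}$$

Partition the positions $[2^h]$ into consecutive intervals of length $2^{g(h)}$, the *groups of level $h$*. The map $B_h\colon\mathbb Z^{2^h}\to\mathbb Z^{2^h}$ replaces, for every group $G$, the subvector $v|_G$ by $\operatorname{bal}_{g(h)}(v(G))$.

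Let $z\in\{0,\pm1\}^M$. We define vectors $s^I(z)\in\mathbb Z^{|I|}$ from the bottom up. Put $s^{\{i\}}(z):=z_i$. For a block $I$ of level $h\ge1$ with children $I_1,I_2$, put

$$s^I(z):=B_h\big(\operatorname{mix}(s^{I_1}(z),s^{I_2}(z))\big),\qquad\operatorname{mix}(v,v'):=(v_1,v'_1,v_2,v'_2,\dots).\tag{7}$$

The counters $w^K_r(z)\in\mathbb Z^{|K|}$ are defined from the top down. On level $L$, put $w^K_r(z):=\operatorname{bal}_L(k_r+z(E_r(K)))$. For a block $K$ of level $h<L$ with parent $\hat K$ and sibling $I$, put

$$w^K_r(z):=B_h\Big(\operatorname{fold}\big(w^{\hat K}_r(z)\big)+\chi[I\subseteq E_r(K)]\,s^I(z)\Big),\tag{8}$$

where $\operatorname{fold}(v):=(v_1+v_2,v_3+v_4,\dots)$. In (8), the sum over a group $G$ involves $2|G|$ entries of $w^{\hat K}_r(z)$ and, if $I\subseteq E_r(K)$, also $|G|$ entries of $s^I(z)$. We call these entries the *inputs of $G$*.

**Lemma 2.** *Let $z\in\{0,\pm1\}^M$, let $r\in\{0,1,2\}$, and let $I,K$ be blocks. Then $s^I(z)$ has entries in $\{0,\pm1\}$ and sum $z(I)$. The vector $w^K_r(z)$ has sum $k_r+z(E_r(K))$, and each of its entries differs from their mean by at most $10$.*

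*Proof.* All assertions but the last follow by induction. For $v\in\mathbb Z^{2^h}$ and $i\in[h]$, cut $v$ into consecutive pieces of length $2^i$. Let $D_i(v)$ be the largest absolute difference between the sums of the two halves of a piece. Passing from a piece to one of its halves changes the mean by at most $2^{-i}D_i(v)$. Each entry of $v$ is therefore within $\sum_i2^{-i}D_i(v)$ of the mean of $v$. Note that $D_i(B_hv)\le1$ for $i\le g(h)$, and $D_i(B_hv)=D_i(v)$ for $i>g(h)$.

Let $d(h,i)$ be the maximum of $D_i(s^I(z))$ over the blocks $I$ of level $h$. If $i\le g(h)$, then $d(h,i)\le1$. Otherwise $i\ge2$, and (7) gives $d(h,i)\le2d(h-1,i-1)$. Choose the least $b\ge0$ with $8\cdot2^b\ge i$, and let $u:=h\bmod2^b$. Then $u\le i/4$, and $h-u$ is a positive multiple of $2^b$, so $g(h-u)\ge i-u$. The recursion thus stops after at most $u$ steps, and $d(h,i)\le2^{i/4}$.

On level $L$, we have $D_i(w^K_r(z))\le1$. On a level $h<L$, (8) gives

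$$D_i(w^K_r(z))\le\max\big\{1,\ D_{i+1}(w^{\hat K}_r(z))+2^{i/4}\big\}.$$

Now choose $b$ with $2^b\le i<2^{b+1}$. After $u<2^b$ steps upward, we reach level $L$ or a level divisible by $2^b$. In the latter case, $g(h+u)\ge i+u$. In both cases, $D_{i+u}\le1$ for the counters of this ancestor. Hence $D_i(w^K_r(z))\le1+i\,2^{i/2}$. Finally,

$$\sum_{i\ge1}2^{-i}\big(1+i\,2^{i/2}\big)=5+3\sqrt2<10.\qquad∎$$

Each balancing operation will be represented by a *gate*. A gate consists of a domain $U\subseteq V$ and a vector of integer inputs $f\colon U\to\mathbb Z^d$ with positive integer bounds $|f_p|\le b_p$. Its *width* is $N:=2\sum_pb_p$. We use the theorem of Ajtai, Komlós, and Szemerédi [1] that $N$ numbers can be sorted by a fixed network of $\mathcal O(N\log N)$ comparators.

**Lemma 3.** *For every gate $(U,f)$ of width $N$, there are $\mathcal O(N\log N)$ subsets of $U$ such that, for every $\alpha\in\mathbb Z^d$, the function $\delta(f-\alpha)$ on $U$ is a nonnegative combination of their indicators.*

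*Proof.* Encode $f_p$ by the bits $\chi[f_p\ge i]$, $-b_p<i\le b_p$, and send all $N$ bits through the sorting network. For each comparator, take the two subsets of $U$ on which it receives $(0,1)$ and $(1,0)$, respectively. Take also the at most $N+1$ level sets of $\Sigma f$.

Suppose first that $|\alpha_p|\le b_p$ for all $p$, and process $\alpha$ in the same way. The Hamming distance of the two bit strings is $\|f-\alpha\|$ before sorting and $|\Sigma(f-\alpha)|$ afterward. A comparator lowers this distance by two if it receives $(0,1)$ from one string and $(1,0)$ from the other, and preserves it otherwise. Thus $\delta(f-\alpha)$ is twice a sum of our indicators.

In general, let $\alpha'_p$ be the point of $[-b_p,b_p]$ closest to $\alpha_p$. Then $\|f-\alpha\|=\|f-\alpha'\|+\|\alpha'-\alpha\|$, so

$$\delta(f-\alpha)-\delta(f-\alpha')=\|\alpha'-\alpha\|+|\Sigma(f-\alpha')|-|\Sigma(f-\alpha)|.$$

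This is a nonnegative function of $\Sigma f$, hence a nonnegative combination of the indicators of its level sets. ∎

The next lemma allows us to count modulo a constant. An integer offset $e$ will be replaced by a bounded periodic substitute $\omega(e)$. The term $\pi(e)$ is a reserve of slack, which pays for the errors that this replacement causes on lower levels. Both functions have period $1000$, and for integers $-500<e\le500$ they are given by

$$\omega(e):=\max\{-25,\min\{e,25\}\},\qquad\pi(e):=\tfrac23\min\{|e-\omega(e)|,175\}.$$

**Lemma 4.** *Let $\Lambda(u):=|\beta+u|+\nu u$, where $|\beta|\le25$ and $|\nu|\le\frac13$. For all integers $e,\eta$ with $|\eta|\le2$ and $e':=2e+\eta$,*

$$\Lambda(2\omega(e)+\eta)+2\pi(e)\ \ge\ \Lambda(\omega(e'))+\pi(e').$$

*Proof.* By periodicity, assume $-500<e\le500$. If $|e|\ge200$, then $2\pi(e)-\pi(e')\ge\frac23\cdot175$. This suffices, because $\Lambda$ is $\frac43$-Lipschitz and its two arguments differ by at most $77$.

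Let $|e|<200$, so that $|e'|\le400$. By changing the signs of $e,\eta,\beta,\nu$, we may assume $e'\ge0$. If $e'\le25$, both sides equal $\Lambda(e')$. If $e'>25$, then $e>0$, $\omega(e')=25$, and $2\omega(e)+\eta\ge25$. The slope of $\Lambda$ on $[25,\infty)$ is at least $\frac23$. The left side minus the right side is thus at least

$$\tfrac23\big(2\omega(e)+\eta-25\big)+\tfrac43\big(e-\omega(e)\big)-\tfrac23(e'-25)=0.\qquad∎$$

## 4. The Extended Formulation

For a block $K$ and $\kappa\in\{0,\dots,1999\}$, let

$$U(K):=\{X\in V':\ell\in K\},\qquad U(K,\kappa):=\{X\in U(K):\lfloor t/|K|\rfloor\equiv\kappa \pmod{2000}\}.$$

On $U(K)$, define the normalized counters

$$\xi^K_r:=w^K_r(z^r)-\lfloor t/|K|\rfloor\,\mathbf 1.$$

By (1), we have $|k_r+z^r(E_r(K))-t|\le|K|$. Lemma 2 therefore shows that all entries of $\xi^K_r$ lie in $[-12,12]$.

Our formulation has one variable for each member of a family $\mathcal F$ of subsets of $V$. It consists of the following sets, for all $r$ and $\kappa$. The sets of a gate are those provided by Lemma 3.

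- **(F1)** The sets $U(\{i\})$ for $i\in[m-1]$, the set $V\setminus V'$, and the level sets of each $x_i$ on $V\setminus V'$.
- **(F2)** For every block $K$, the level sets of each entry of $\xi^K_r$ on $U(K,\kappa)$. If $K$ has a sibling $I$, also the level sets of each entry of $s^I(z^r)$ on $U(K)$.
- **(F3)** For every block $I$ of level $h\ge1$ with children $I_1,I_2$ and every group $G$ of level $h$, the sets of the gate with domain $\{X\in V':I\subseteq E_r(\ell)\}$ and inputs $\operatorname{mix}(s^{I_1}(z^r),s^{I_2}(z^r))|_G$.
- **(F4)** For every block $I$ of level $L$, the sets of the gate with domain $\{X\in V':I\subseteq E_r(\ell)\}$ whose inputs are $z^r(E_r(I))\in[-k,k]$ and the entries of $s^I(z^r)$.
- **(F5)** For every block $K$ of level $h<L$ and every group $G$ of level $h$, the sets of the gate with domain $U(K,\kappa)$ whose inputs are the inputs of $G$ in (8) for $z=z^r$, with $\xi^{\hat K}_r$ in place of $w^{\hat K}_r(z^r)$.

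There are $\mathcal O(M(L+1))$ sets in (F1), (F2), and (F4). On level $h$, (F3) and (F5) use $\mathcal O(M/2^{g(h)})$ gates of width $\mathcal O(2^{g(h)})$, which contribute $\mathcal O(M(g(h)+1))$ sets. By (6),

$$|\mathcal F|=\mathcal O\big(m(L+1)\log(L+2)\big).\tag{9}$$

Let $\Gamma\subseteq\mathbb R^V$ be the convex cone generated by the indicators of the members of $\mathcal F$. A function defined on a subset of $V$ is understood to be zero elsewhere.

**Lemma 5.** *If $S$ is an affine function with integer coefficients that is nonnegative on $V$, then $S|_V\in\Gamma$.*

*Proof.* The elements of $V\setminus V'$ are the pairs $(x,x)$ in which $x$ is a vertex of the integral polytope $\{x\in[0,1]^m:\Sigma x=k\}$. By Farkas' lemma, $S$ agrees on $V\setminus V'$ with a nonnegative combination of the functions $1$, $x_i$, and $1-x_i$. Thus $S|_{V\setminus V'}\in\Gamma$ by (F1).

On $V'$, apply Lemma 1. The term $\rho(\ell)$ lies in $\Gamma$ by (F1). It remains to show that the sum over $J$ in (2), which we call $\Phi$, lies in $\Gamma$. Below, $r$ always denotes the type of the layer $j$ under consideration.

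*Step 1: A telescoping sum.* For blocks $I$ and $K$, put $t^*_K:=t^*(\min K)$ and

$$\Delta^I_j:=s^I(z^r)-s^I(a^j),\qquad\alpha^K_j:=w^K_r(a^j)-\Big\lfloor\frac{t^*_K}{|K|}\Big\rfloor\mathbf 1,\qquad e_K:=\Big\lfloor\frac t{|K|}\Big\rfloor-\Big\lfloor\frac{t^*_K}{|K|}\Big\rfloor.$$

The vector $\alpha^K_j$ does not depend on $X$. If $j\in J_K$, its entries lie in $[-13,13]$ by Lemma 1(b) and Lemma 2.

For $X\in U(K)$, let $\mathcal I_r(K)$ be the set of maximal blocks contained in $K\cap E_r(\ell)$. A block $I\subsetneq K$ belongs to this set if and only if its sibling $I'$ satisfies $\ell\in I'$ and $I\subseteq E_r(I')$. For $u\in\mathbb Z$, let $v^K_j(u)$ be the concatenation of

$$\xi^K_r-\alpha^K_j+u\mathbf 1=w^K_r(z^r)-w^K_r(a^j)+(u-e_K)\mathbf 1\tag{10}$$

with the vectors $\Delta^I_j$, $I\in\mathcal I_r(K)$. On $U(K)$, define

$$\varphi^K_j(u):=H_{\varepsilon_j(\ell)}\big(v^K_j(u)\big),\qquad\Phi_K:=\sum_{j\in J_K}\Big(\varphi^K_j(\omega(e_K))+|K|\,\pi(e_K)\Big).$$

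On level $0$, we have $J_K=\emptyset$ and $\Phi_K=0$. Consequently,

$$\Phi=\Big(\Phi-\sum_{K\text{ of level }L}\Phi_K\Big)+\sum_{K\text{ of level}<L}\big(\Phi_{\hat K}-\Phi_K\big)\big|_{U(K)}.\tag{11}$$

We show that each bracket lies in $\Gamma$.

*Step 2: Layers of constant sign.* Let $j\notin J_K$, and let $u\colon U(K)\to\mathbb Z$ be constant on each $U(K,\kappa)$. We claim that $\varphi^K_j(u)\in\Gamma$.

The sign $\varepsilon:=\varepsilon_j(\ell)$ is constant on $U(K)$, and each entry $v_p$ of $v^K_j(u)$ contributes $|v_p|+\varepsilon v_p\ge0$. On $U(K,\kappa)$, the contribution of an entry of (10) is a function of one entry of $\xi^K_r$. The contribution of an entry of $\Delta^I_j$ is a function of one entry of $s^I(z^r)$. It is present either nowhere or exactly on $U(I')$, where $I'$ is the sibling of $I$. All contributions thus lie in $\Gamma$ by (F2).

*Step 3: The top level.* Let $X\in V'$, and let $K$ be the block of level $L$ that contains $\ell$. Both $t$ and $t^*_K$ lie in $[0,2^L)$, so $e_K=\omega(e_K)=\pi(e_K)=0$. Fix $j\in J$ and put $d:=z^r-a^j$. The vectors $d|_{E_r(\ell)}$ and $v^K_j(0)$ have the same sum. By (5), the part (10) of $v^K_j(0)$ has norm $|d(E_r(K))|$. Telescoping gives

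$$\begin{aligned}H_{\varepsilon_j(\ell)}\big(d|_{E_r(\ell)}\big)-\varphi^K_j(0)={}&\sum_{\substack{I\subseteq E_r(\ell)\\ \text{of level}\ge1}}\Big(\|\Delta^{I_1}_j\|+\|\Delta^{I_2}_j\|-\|\Delta^I_j\|\Big)\\&+\sum_{\substack{I\subseteq E_r(\ell)\\ \text{of level }L}}\Big(|d(E_r(I))|+\|\Delta^I_j\|-|d(E_r(I)\cup I)|\Big).\end{aligned}$$

By (5) and (7), a term of the first sum equals $\sum_G\delta\big(\operatorname{mix}(\Delta^{I_1}_j,\Delta^{I_2}_j)|_G\big)$. A term of the second sum is the value of $\delta$ at the vector $(d(E_r(I)),\Delta^I_j)$. Each term is present exactly on the domain of the corresponding gates in (F3) or (F4). By Lemma 3, the right side lies in $\Gamma$ as a function on $V'$.

The first bracket of (11) is the sum of these functions over $j\in J$, plus the functions $\varphi^K_j(0)$ for $K$ of level $L$ and $j\notin J_K$. By Step 2, it lies in $\Gamma$.

*Step 4: Passing to a child.* Fix a block $K$ of level $h<L$ with parent $\hat K$ and sibling $I$, and restrict all functions to $U(K)$. Put

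$$e:=e_{\hat K},\quad e':=e_K,\quad\eta:=e'-2e,\quad u:=\omega(e),\quad\tilde u:=2u+\eta,\quad u':=\omega(e').$$

We have

$$\eta=\big(\lfloor t/2^h\rfloor\bmod2\big)-\big(\lfloor t^*_K/2^h\rfloor-2\lfloor t^*_{\hat K}/2^{h+1}\rfloor\big).$$

Since $|t^*_K-t^*_{\hat K}|\le2^h$, the second bracket lies in $[-1,2]$, and so $|\eta|\le2$. The residue of $\lfloor t/2^h\rfloor$ modulo $2000$ determines $\eta$ and the residues of $e$ and $e'$ modulo $1000$. Hence $u,\tilde u,u',\pi(e),\pi(e')$ are constant on each $U(K,\kappa)$.

As $J_K\subseteq J_{\hat K}$, we can write $\Phi_{\hat K}-\Phi_K=A_1+A_2+A_3$ with

$$\begin{aligned}A_1&:=\sum_{j\in J_{\hat K}}\big(\varphi^{\hat K}_j(u)-\varphi^K_j(\tilde u)\big),\\A_2&:=\sum_{j\in J_{\hat K}\setminus J_K}\big(\varphi^K_j(\tilde u)+2|K|\pi(e)\big),\\A_3&:=\sum_{j\in J_K}\Big(\varphi^K_j(\tilde u)-\varphi^K_j(u')+|K|\big(2\pi(e)-\pi(e')\big)\Big).\end{aligned}$$

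Consider a term of $A_1$. The set $\mathcal I_r(\hat K)$ consists of $\mathcal I_r(K)$ and, if $I\subseteq E_r(K)$, the block $I$. The entries belonging to $\mathcal I_r(K)$ cancel. The other entries of $v^{\hat K}_j(u)$ correspond to the inputs of the groups $G$ in (8), so they split into subvectors $v_G$. Let $\tau$ and $\tau'$ be the sums of the inputs of $G$ for $z=z^r$ and $z=a^j$, respectively. By (10),

$$\Sigma v_G=\tau-\tau'+2|G|(u-e).$$

Since $\tilde u-e'=2(u-e)$, (5) and (10) show that the entries of $v^K_j(\tilde u)$ in the positions $G$ form the vector

$$\operatorname{bal}_{g(h)}\big(\tau+2|G|(u-e)\big)-\operatorname{bal}_{g(h)}(\tau').$$

This vector has sum $\Sigma v_G$ and norm $|\Sigma v_G|$. The terms involving $\varepsilon_j(\ell)$ therefore cancel, and

$$\varphi^{\hat K}_j(u)-\varphi^K_j(\tilde u)=\sum_G\delta(v_G).$$

On $U(K,\kappa)$, the vector $v_G$ is the input vector of a gate in (F5) minus a constant integer vector. Thus $A_1\in\Gamma$ by Lemma 3.

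Next, $A_2\in\Gamma$ by Step 2, because $\pi\ge0$ and each $U(K,\kappa)$ is a disjoint union of sets in (F2).

Finally, for $j\in J_K$, let $\beta_{j,p}$ be the $p$-th entry of $\xi^K_r-\alpha^K_j$. Then $|\beta_{j,p}|\le12+13=25$. The signs enter $A_3$ only through $|K|(\tilde u-u')\sum_{j\in J_K}\varepsilon_j(\ell)$. By Lemma 1(c),

$$A_3=\sum_{j\in J_K}\sum_{p=1}^{|K|}\Big(|\beta_{j,p}+\tilde u|-|\beta_{j,p}+u'|+\nu_K(\tilde u-u')+2\pi(e)-\pi(e')\Big).$$

Every summand is nonnegative by Lemma 4. On $U(K,\kappa)$, it depends only on one entry of $\xi^K_r$. Hence $A_3\in\Gamma$ by (F2), and (11) shows that $\Phi\in\Gamma$. ∎

We can now prove the main result. Let

$$\mathcal A:=\operatorname{aff}\Big\{\big(X,(\chi[X\in U])_{U\in\mathcal F}\big):X\in V\Big\}\subseteq\mathbb R^{m\times2}\times\mathbb R^{\mathcal F}.$$

**Theorem 6.** *Let $1\le k\le m/2$. Then*

$$C^{=k}_{m,2}=\big\{X\in\mathbb R^{m\times2}:\ (X,\lambda)\in\mathcal A\text{ for some }\lambda\ge0\big\}.\tag{12}$$

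*Consequently, for every $k\in[m]$, the polytope $C^{=k}_{m,2}$ has an extended formulation with $\mathcal O(m\log q\log\log q)$ variables and constraints, where $q:=\max\{4,\min\{k,m-k\}\}$.*

*Proof.* The right side of (12) is convex and contains $V$, so it contains $C^{=k}_{m,2}$. Conversely, let $S\ge0$ be a valid inequality with integer coefficients. By Lemma 5, there are $\mu_U\ge0$ such that the equation $S(X)=\sum_{U\in\mathcal F}\mu_U\lambda_U$ holds at all points that generate $\mathcal A$. It then holds on all of $\mathcal A$, and $\lambda\ge0$ implies $S(X)\ge0$. A rational polytope is described by its valid inequalities with integer coefficients, so (12) follows.

The formulation has $2m+|\mathcal F|$ variables and $|\mathcal F|$ inequalities, and $\mathcal A$ is defined by at most $2m+|\mathcal F|$ equations. The size bound follows from (9) and, for $k>m/2$, from complementation. ∎

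The paper [8] also gives quadratic formulations for the packing and covering variants $C^{\le k}_{m,2}$ and $C^{\ge k}_{m,2}$, in which each column has at most, respectively at least, $k$ 1-entries. These improve as well.

**Corollary 7.** *For $m\ge4$ and $k\in[m]$, both $C^{\le k}_{m,2}$ and $C^{\ge k}_{m,2}$ have extended formulations with $\mathcal O(m\log m\log\log m)$ variables and constraints. For $C^{\le k}_{m,2}$ with $k\ge4$, size $\mathcal O(m\log k\log\log k)$ suffices.*

*Proof.* Deleting the last $k$ rows maps every vertex of $C^{=k}_{m+k,2}$ to a vertex of $C^{\le k}_{m,2}$. Every vertex of the latter arises in this way: append $k$ rows and fill both columns up to $k$ 1-entries, identically if the columns are equal. Thus $C^{\le k}_{m,2}$ is a projection of $C^{=k}_{m+k,2}$, and Theorem 6 applies. Complementation maps $C^{\ge k}_{m,2}$ onto $C^{\le m-k}_{m,2}$, which is a point if $k=m$. ∎

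## 5. A Lower Bound

We use the face counting argument of Goemans [6]. A polyhedron defined by $N$ inequalities and any number of equations has at most $2^N$ nonempty faces. Distinct nonempty faces of a projection have distinct nonempty faces as preimages. It therefore suffices to exhibit many faces of $C^{=k}_{m,2}$.

**Theorem 8.** *Let $2\le k\le m/2$. Every extended formulation of $C^{=k}_{m,2}$, $C^{\le k}_{m,2}$, or $C^{\ge k}_{m,2}$ has at least $(m-k-2)\log(k+1)$ inequalities.*

*Proof.* The first polytope is a face of the other two. Let $P$ be its face on which $y_m=0$ and the last $k-1$ entries of $x$ equal $1$. At a vertex of $P$, let $\ell$ be the row of the remaining 1-entry of $x$. The column $y$ has no 1-entry above row $\ell$. If $y_\ell=1$, then $y$ is lexicographically at least $x$, which forces $y=x$ and contradicts $y_m=0$. The vertices of $P$ thus correspond exactly to the pairs of a row $\ell\in[m-k-1]$ and a $k$-subset of $\{\ell+1,\dots,m-1\}$, the support of $y$.

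Put $d:=m-k-2$ and $R_p:=\{m-k-p,\dots,m-1\}$ for $p\in[d]$. Choose distinct rows $i_1,\dots,i_d$ with $i_p\in R_p$. The sets $R_p$ are nested and $|R_p|=k+p$, so there are $(k+1)^d$ such sequences.

Given a sequence, put $c_{i_p}:=p$, and put $c_i:=d+1$ for all other rows. Let $\mu_\ell$ be the largest $c$-weight of a $k$-subset of $\{\ell+1,\dots,m-1\}$. The inequality

$$c^\top y\le\sum_{\ell=1}^{m-k-1}\mu_\ell\,x_\ell$$

defines a nonempty face of $P$. For each $p\in[d]$, this face has exactly one vertex with $\ell=m-k-p-1$, and the second column of that vertex has support $R_p\setminus\{i_1,\dots,i_p\}$. Hence the face determines the sequence, and $P$ has at least $(k+1)^d$ nonempty faces. ∎

## 6. Conclusions

We have shown that prescribing the column sums of a two-column orbitope leaves its extension complexity nearly linear in the number of rows. For $4\le k\le m/2$, Theorems 6 and 8 determine $\operatorname{xc}(C^{=k}_{m,2})$ up to a factor $\mathcal O(\log\log k)$. This factor comes only from the balancing schedule (6), and we do not know whether it can be removed.

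Applied to all pairs of adjacent columns, Theorem 6 handles the symmetry of $n$ columns with $\mathcal O(nm\log m\log\log m)$ variables and constraints. The resulting relaxation is the same as with the quadratic formulation of $C^{=k}_{m,2}$ from [8]. Practical use would require much smaller constants and an explicit sparse system of equations for $\mathcal A$. Our results do not cover the convex hull for three or more columns, the variant with additional row constraints considered in [8], or a facet description in the original space.
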